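# On the Price of Privacy for Language Generation from a Single Text

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theories of differentially private (DP) language generation assume independent examples or a reference collection of languages. We remove both assumptions. The learner reads one text of length $n$ from an unknown stationary source over a countable universe and must write a text of the same length. We prove that, for every $\varepsilon>0$, a single $\varepsilon$-DP algorithm succeeds on **every** such source: editing $o(n)$ entries of its output, in expectation, yields an exact sample of the source. No Markov, mixing, ergodicity or entropy condition is needed. The guarantee survives conditioning on any summary of the training text that carries $o(n)$ bits, although the algorithm is not told the summary. For ergodic finite-alphabet sources with entropy rate above $\varepsilon$, almost every output passage of length $\omega(\log n)$ is new. Conversely, such a generator exists under $(\varepsilon_n,\delta_n)$-DP only if $\varepsilon_n+\delta_n$ stays bounded away from zero, and none exists under local DP with any fixed $\varepsilon$. The proof turns the decomposition behind Austin's weak Pinsker theorem into an exponential mechanism.

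## 1 Introduction

A language model trained with differential privacy [Dwork et al., 2006] should write like its training text while depending little on any one piece of it. Li et al. [2026] measured the tension between these demands for independent examples and a known collection of languages. Given suitable public side information, they found that privacy costs at most a factor $\min\{1,\varepsilon\}$ in an error exponent. We ask what privacy costs when there is neither independence nor a collection.

A reference collection has been part of the theory since Gold [1967]. It underlies generation in the limit [Kleinberg and Mullainathan, 2024] and its statistical version [Kalavasis et al., 2025]. Even the agnostic generator of Høgsgaard and Pabbaraju [2026] needs a listed language inside the support of the data. Real text comes with no such list, and its parts depend on each other at every scale.

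We therefore adopt the model of Shannon [1948]. The learner receives the first $n$ entries $S=(X_1,\dots,X_n)$ of a stationary process about which nothing else is known. It outputs a text $Y$ of length $n$, and we ask for two properties.

- **Fidelity:** changing a vanishing fraction of the entries of $Y$ gives a text with exactly the law of $S$. This excludes both substantial hallucination and mode collapse.
- **Novelty:** long passages of $Y$ do not occur in $S$.

Copying $S$ has perfect fidelity, so any loss of fidelity is a price of privacy. The obvious private method is to estimate the frequencies of short blocks and sample blocks independently. This works for stationary codings of i.i.d. processes [Ornstein and Weiss, 1990], but fails in general. A tiny share of the entropy, like the plot of a book, can govern a constant share of the entries and can obey rules too long to learn from one text. This leads to our question:

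*Can one private algorithm write faithful text for every stationary source?*

### 1.1 Main Results

The answer is yes, under pure DP and for every $\varepsilon>0$. Table 1 also shows where the answer changes.

**Table 1:** Fraction of output entries that must be edited. The upper bound holds for one algorithm and all stationary sources. Each lower bound holds for every algorithm, on some ergodic finite-alphabet source, for infinitely many $n$.

| Privacy model | Error | Result |
|---|---|---|
| Pure $\varepsilon$-DP, any fixed $\varepsilon>0$ (UB) | tends to $0$ | Theorem 4.1, Corollary 4.2 |
| Pure $\varepsilon$-DP, any fixed $\varepsilon$ (LB) | arbitrarily slow | Theorem 5.2(b) |
| $(\varepsilon_n,\delta_n)$-DP with $\liminf(\varepsilon_n+\delta_n)=0$ (LB) | $1/16-o(1)$ | Theorem 5.2(a) |
| Local $\varepsilon$-DP, any fixed $\varepsilon$ (LB) | a positive constant | Theorem 5.2(c) |

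Thus dependence in the data, however long its range, creates no asymptotic price of privacy. A trusted curator is essential, however: randomizing each entry and then denoising fails for every denoiser. The argument has three parts.

- **DP Identification of a Component (Section 3).** We split a distribution on blocks into concentrated components whose label carries little information. We then show that any such label can be replaced by the output of an exponential mechanism while barely moving the components.
- **DP Generation (Section 4).** The generator privately labels each block of the text and redraws the block given its labels. It is faithful even conditionally on an arbitrary summary of sublinear size.
- **Lower Bounds (Section 5).** One family of sources, built from nested secret-sharing codes, gives all three impossibility results.

**Why privacy is asymptotically free.** The labels are cheap to release, because releasing $I$ nats privately costs $O(I/\varepsilon)$ edits. The rest is safe to redraw. Treating long blocks as independent is wrong by only $o(n)$ in relative entropy, and for concentrated measures this error can be repaired with $o(n)$ edits. Long-range structure passes through the labels without being learned.

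### 1.2 Related Work

**Private Language Generation and Sampling.** Li et al. [2026], Mehrotra et al. [2026], and Wang and Ye [2026] require exactly valid strings, relative to a collection. Our criterion differs: we require a full-length text with the right law and allow $o(n)$ edits. Theorem 5.2(b) shows that some edits are unavoidable under pure DP. Comparing the output law with the data law follows private sampling [Raskhodnikova et al., 2021], which treats i.i.d. inputs. A recent preprint [arXiv:2612.11857] studies novelty and privacy under that criterion.

**Simulation of Stationary Sources.** The closest predecessor is the resampling theorem of Ornstein and Weiss [1990]. It covers stationary codings of i.i.d. processes, a class that omits even some processes with trivial tail [Kalikow, 1982]. Merhav and Weinberger [2004, 2009] simulate sources from parametric families while minimizing the information shared with the training sequence. Seroussi [2006] treats arbitrary sequences but matches only statistics of fixed order. These works do not consider DP.

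**Measure Decomposition.** The main idea we borrow is from Austin [2018]. To prove the weak Pinsker conjecture, he showed that measures of small total correlation split into few concentrated pieces. Lemma 3.1 is a mutual-information form of that theorem. The use of dual total correlation and the removal of a few coordinates are his; we give a short proof that replaces his iteration by one minimization. We also use Herbst's argument [Boucheron et al., 2013], the duality of Bobkov and Götze [1999], and the sequential coupling of Marton [1986]. Mir [2012] observed that information-minimizing channels take the form of exponential mechanisms.

## 2 Preliminaries

**Notation.** Logarithms are natural. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, $\mathsf H(\mu)$ for the entropy of a distribution $\mu$, and $\mathsf h$ for binary entropy. For distributions on words of equal length, $W(\mu,\nu)$ is the least expected Hamming distance $\mathrm{d_{Ham}}$ over all couplings. It is a jointly convex metric. By Kantorovich duality, on a finite set it equals the maximum of $\mathbb E_\mu f-\mathbb E_\nu f$ over $1$-Lipschitz $f$.

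For $\xi=(\xi_1,\dots,\xi_N)$, the *total correlation* and *dual total correlation* are
$$\mathrm{TC}(\xi)=\sum_i H(\xi_i)-H(\xi),\qquad \mathrm{DTC}(\xi)=H(\xi)-\sum_i H(\xi_i\mid \xi_{-i}).$$
Both are nonnegative, and their sum is $\sum_i I(\xi_i;\xi_{-i})$.

### 2.1 Generation from a Stationary Source

Let $\mathcal U=\{u_1,u_2,\dots\}$ be a countable universe, whose elements may be tokens, sentences or documents. A *source* $P$ is the law of a stationary $\mathcal U$-valued process $(X_t)$. Its *language* $L(P)$ is the set of finite words of positive probability. We write $\operatorname{dist}(y,L(P))$ for the Hamming distance from $y$ to the nearest word of $L(P)$ of the same length.

A *generator* $\mathcal A$ maps $S=(X_1,\dots,X_n)$ to a random $Y\in\mathcal U^n$. A *summary* is a discrete random variable $V$, jointly distributed with $S$, such that $(S,V)$ is independent of the generator's coins. Define
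$$\mathrm{TextErr}(\mathcal A,P,n\mid V):=\frac1n\,\mathbb E\,W\big(\mathrm{Law}(Y\mid V),\mathrm{Law}(S\mid V)\big).$$
We omit $V$ when it is constant; the error is then Ornstein's $\bar d$-distance. The error is always at least $\mathbb E\operatorname{dist}(Y,L(P))/n$.

Let $\mathcal U_j=\{u_1,\dots,u_j\}$, and let $\pi_j(u_i)=u_{\min\{i,j\}}$ act entrywise. Put
$$h_j:=\inf_k \frac{H(\pi_jX_1,\dots,\pi_jX_k)}k,\qquad \Delta_j(k):=\frac{H(\pi_jX_1,\dots,\pi_jX_k)}k-h_j.$$
Subadditivity gives $\Delta_j(k)\to0$ as $k\to\infty$, for every source and every $j$.

### 2.2 Differential Privacy

As in Li et al. [2026], two inputs are *neighboring* if they differ in one entry.

**Definition 2.1** (Differential Privacy [Dwork et al., 2006]). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in\mathcal F]\le e^{\varepsilon}\Pr[\mathcal A(S')\in\mathcal F]+\delta$ for all neighbors $S,S'$ and events $\mathcal F$. It is $\varepsilon$-DP if $\delta=0$.

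We use post-processing, adaptive composition, group privacy and the Laplace mechanism [Dwork and Roth, 2014]. Under $(\varepsilon,\delta)$-DP, neighboring output laws are within $\varepsilon+\delta$ in total variation.

**Exponential mechanism.** If finitely many scores $f_t$ are each $(\varepsilon/2)$-Lipschitz in $\mathrm{d_{Ham}}$, then choosing $t$ with probability proportional to $e^{f_t(x)}$ is $\varepsilon$-DP [McSherry and Talwar, 2007].

**Local privacy** [Kasiviswanathan et al., 2011]. Party $t$ holds $X_t$. The parties and an analyst exchange messages from countable sets for finitely many rounds, and the output is computed from the transcript. Let $g_t(\tau,x)$ be the product of the probabilities with which party $t$, holding $x$, sends its messages in the partial transcript $\tau$. The protocol is *locally $\varepsilon$-DP* if $g_t(\tau,x)\le e^\varepsilon g_t(\tau,x')$ for all $t,\tau,x,x'$.

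## 3 Differentially Private Identification of a Component

This section concerns a single block. Let $\Sigma$ be finite, let $R$ be a known distribution on $\Sigma^m$, and let $X\sim R$. For $\ell$ dividing $m$, cut $X$ into $m/\ell$ consecutive pieces of length $\ell$, and let $\mathrm{TC}_\ell(R)$ be their total correlation. We first decompose $R$ without regard to privacy.

**Lemma 3.1** (Concentrated Components, after Austin [2018]). *For every $r\in(0,1]$ there is a finitely valued $T$, jointly distributed with $X$, such that $I(X;T)\le 2\,\mathrm{TC}_\ell(R)/r$ and every component $\mu_t=\mathrm{Law}(X\mid T=t)$ satisfies*
$$W(\nu,\mu_t)\le rm+\sqrt{\ell m\,\mathrm{KL}(\nu\|\mu_t)}\qquad\text{for all }\nu.$$

**Score function design.** The label $T$ may change abruptly with one entry of $X$. Scoring $t$ by the distance from $X$ to the support of $\mu_t$ would be private, but would not control the law of $X$ given the chosen label. We instead choose, among all Lipschitz scores, those whose exponential mechanism predicts $T$ with the largest expected log-likelihood.

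**Lemma 3.2** (Private Identification). *Let $T$ be any finitely valued variable jointly distributed with $X$, and let $\varepsilon>0$. There is an $\varepsilon$-DP exponential mechanism $M$ on $\Sigma^m$ such that $Z\sim M(X)$ has the same law as $T$ and*
$$\sum_t\Pr[T=t]\;W\big(\mathrm{Law}(X\mid Z=t),\mathrm{Law}(X\mid T=t)\big)\le\frac{2I(X;T)}{\varepsilon}.$$

Once $Z$ is known, a little further information can barely move the law of $X$.

**Theorem 3.3** (Private Labels). *For all $R,\ell,r,\varepsilon$ as above, there is an $\varepsilon$-DP exponential mechanism $M$ with the following property. If $Z\sim M(X)$ and $U$ is any discrete variable jointly distributed with $(X,Z)$, then*
$$\frac1m\,\mathbb E\,W\big(\mathrm{Law}(X\mid Z,U),\mathrm{Law}(X\mid Z)\big)\le \underbrace{r}_{\text{trimming}}+\underbrace{\frac{8\,\mathrm{TC}_\ell(R)}{r\varepsilon m}}_{\text{privacy}}+\underbrace{\sqrt{\frac{\ell\, I(X;U\mid Z)}m}}_{\text{concentration}}.$$

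*Proof idea.* Choose $T$ to minimize information plus twice the remaining dual total correlation. No component can then be split profitably, which forces it to be concentrated. The optimality condition for the scores is Kantorovich duality, so the private components are close to the concentrated ones. The full proofs are in Appendix A.

## 4 Differentially Private Language Generation

### 4.1 Pure DP Generation from Every Source

Let $a=\lfloor\log n\rfloor$, let $m$ be the largest power of two with $a^m\le n^{1/4}$, and let $B=\lfloor n/m\rfloor$. Both $a$ and $m$ tend to infinity. For the finitely many $n$ where they are undefined, the generator returns a fixed word.

The generator cannot tell how much accuracy the text supports. It therefore releases a label for every accuracy $1/j$ and conditions on all of them.

**Algorithm 1** Pure DP Generation $\mathcal A_\varepsilon$

**Require:** A text $S\in\mathcal U^n$ and a privacy parameter $\varepsilon>0$.

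1. Cut the first $Bm$ entries of $\pi_aS$ into blocks $x_1,\dots,x_B\in\mathcal U_a^m$.
2. Add independent Laplace noise of scale $4/\varepsilon$ to the count of each word of $\mathcal U_a^m$. Let $R$ be a distribution for which $B\cdot R$ is integer valued and closest in $\ell_1$ to the noisy counts.
3. For $j=1,\dots,a$, let $R_j$ be the image of $R$ under $\pi_j$, and let $\varepsilon_j=\varepsilon/(2j(j+1))$. Let $\ell_j\le m$ be the least power of two with $\mathrm{TC}_{\ell_j}(R_j)\le\varepsilon_jm/j^2$. Let $M_j$ be the mechanism of Theorem 3.3 for $(R_j,\ell_j,1/j,\varepsilon_j)$.
4. Draw $Z_b^j\sim M_j(\pi_jx_b)$ independently for all $b\le B$ and $j\le a$.
5. Independently for each $b$, draw $Y_b=y$ with probability proportional to $R(y)\prod_jM_j(Z_b^j\mid\pi_jy)$.
6. **return** $Y_1\cdots Y_B$, padded with $u_1$ to length $n$.

The length $\ell_j$ exists because $\mathrm{TC}_m=0$. Line 5 is well defined because exponential mechanisms give every label positive probability.

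**Theorem 4.1** (Pure DP Generation). *Algorithm 1 is $\varepsilon$-DP. There is $n_0$, depending only on $\varepsilon$, such that for all $n\ge n_0$, every source $P$, every summary $V$, all integers $1\le j\le i\le a$, and every power of two $\ell\le m$,*
$$\begin{aligned}\mathrm{TextErr}(\mathcal A_\varepsilon,P,n\mid V)\le{}&2\Pr[X_1\notin\mathcal U_j]+\frac{18}j+\frac{4j^4}{\varepsilon}\big(\Delta_j(\ell)+n^{-1/2}\big)\\&+2\sqrt{\ell\Big(\Delta_i(m)+\frac\varepsilon i+\frac{2I(S;V)}n+n^{-1/2}\Big)}+n^{-1/2}.\end{aligned}$$

*Proof idea.* The truncated text is within $o(n)$ in relative entropy of a sequence of independent blocks. Lines 4–5 preserve the independent law, so data processing gives the same bound for the output. Now condition on the labels of level $j$ only. By Theorem 3.3, the text and the output are both close to the same product measure. Labels of other levels do no harm, even when they are unreliable. The full proof is in Appendix B.

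**Corollary 4.2** (Privacy Is Asymptotically Free). *Fix $\varepsilon>0$.*

*(a) For every source $P$ and all summaries $V_n$ with $I(S;V_n)=o(n)$, we have $\mathrm{TextErr}(\mathcal A_\varepsilon,P,n\mid V_n)\to0$.*

*(b) Suppose $P$ takes values in $\mathcal U_\sigma$ and $\Delta_\sigma(k)=O(k^{-\alpha})$ for some $\alpha\in(0,1]$. Then $\mathrm{TextErr}(\mathcal A_\varepsilon,P,n)=O\big((\log\log n/\log n)^{\alpha^2/10}\big)$.*

For example, let $V_n=f_n(S)$ be any function with $o(n)$ output bits, such as an outline of the text. With probability tending to one, the output is within $o(n)$ edits of a valid text with the same outline. The generator does not know $f_n$.

### 4.2 Novelty

**Theorem 4.3** (Almost Every Passage Is New). *Let $P$ be ergodic on a finite alphabet, with entropy rate $h>\varepsilon$. Let $\lambda=\lambda_n$ be integers with $\lambda=\omega(\log n)$ and $\lambda=o(n)$. Cut the output of $\mathcal A_\varepsilon$ into $\lfloor n/\lambda\rfloor$ consecutive passages of length $\lambda$. The expected fraction of these passages that occur anywhere in $S$ tends to $0$.*

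*Proof idea.* The labels reveal at most about $\varepsilon\lambda$ nats about a passage, while fidelity forces the passage to carry about $h\lambda$. The proof is in Appendix B.4.

## 5 Lower Bounds for DP Generation

The hard sources hide a fresh random code at every scale.

**Definition 5.1** (Nested Code Source). For $k\ge0$, let $q_k=2^{2^{k+5}}$. Fix integers $w\ge1$ and $N_k\ge2^{k+7}$, and put $L_0=w$ and $L_{k+1}=N_kL_k$. Fix *codes* $c^k:\mathbb Z_{q_{k+1}}\times[N_k]\to\mathbb Z_{q_k}$. Random words over $\mathbb Z_{q_0}$, viewed as a subset of $\mathcal U$, are defined recursively.

- A *level-$0$ word with tag $v\in\mathbb Z_{q_0}$* is a uniform $w$-tuple with sum $v$.
- A *level-$(k+1)$ word with tag $v\in\mathbb Z_{q_{k+1}}$* is formed by drawing a uniform shift $u\in\mathbb Z_{q_k}$ and concatenating independent level-$k$ words with tags $c^k(v,i)+u$, for $i\in[N_k]$.

The source $P_c$ is the limit, as $k\to\infty$, of a level-$k$ word with uniform tag read from a uniform position (Appendix C.1).

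**Theorem 5.2** (Lower Bounds for DP Generation). *In each case below, there is an ergodic source $P$ on a finite alphabet such that the stated event has probability tending to $1$ along a subsequence of $n$.*

*(a) If $\mathcal A$ is $(\varepsilon_n,\delta_n)$-DP and $\liminf_n(\varepsilon_n+\delta_n)=0$, the event is $\operatorname{dist}(\mathcal A(S),L(P))\ge n/16$.*

*(b) If $\mathcal A$ is $\varepsilon$-DP and $\varphi(n)\to0$ is any nonnegative sequence, the event is $\operatorname{dist}(\mathcal A(S),L(P))>\varphi(n)\,n$.*

*(c) If $\mathcal A$ is locally $\varepsilon$-DP, the event is $\operatorname{dist}(\mathcal A(S),L(P))\ge\kappa_\varepsilon n$, where $\kappa_\varepsilon>0$ depends only on $\varepsilon$.*

*Proof idea.* A nearly valid word of length about $L_{k+1}$ must reproduce many entries of $c^k$. In (a), the output carries too little information to do so. In (b), every entry remains slightly uncertain. In (c), the protocol can be simulated from a copy of the text in which each entry survives with probability $\theta_\varepsilon=1-e^{-\varepsilon}$, the same quantity as in the two-point inequality of Li et al. [2026]. The random shifts then hide $c^k$ completely. The full proof is in Appendix C.

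**Corollary 5.3** (Exact Privacy Threshold). *An $(\varepsilon_n,\delta_n)$-DP generator with $\mathrm{TextErr}\to0$ on every source exists if and only if $\liminf_n(\varepsilon_n+\delta_n)>0$.*

*Proof.* Necessity is Theorem 5.2(a). Conversely, suppose $\varepsilon_n+\delta_n\ge2\varepsilon>0$ for large $n$. Then $\varepsilon_n\ge\varepsilon$ or $\delta_n\ge\varepsilon$, and $\mathcal A_\varepsilon$ is both $(\varepsilon,0)$-DP and $(0,\varepsilon)$-DP. Use it for these $n$, and output a fixed word otherwise. □

## 6 Conclusion

One pure-DP algorithm writes full-length, asymptotically faithful text for every stationary source, at every fixed privacy level. It preserves every summary of sublinear size, and on ergodic finite-alphabet sources of sufficient entropy its long passages are new. Such universality is impossible if the privacy parameters vanish or the curator is removed.

# Appendix

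**Organization of the Appendix.** Appendices A, B and C prove the results of Sections 3, 4 and 5. Appendix D states the limitations.

## A Proofs for Section 3 (Identification of a Component)

### A.1 Proof of Lemma 3.1

**Lemma A.1.** *For any finitely valued $\xi=(\xi_1,\dots,\xi_N)$, there is a finitely valued $T$ with $I(\xi;T)\le2\,\mathrm{DTC}(\xi)$ such that every $\rho=\mathrm{Law}(\xi\mid T=t)$ satisfies $W(\nu,\rho)\le\sqrt{N\,\mathrm{KL}(\nu\|\rho)}$ for all $\nu$.*

*Proof.* Let $\nu_{-i}$ denote the marginal of $\nu$ without coordinate $i$, and set
$$\Phi(\nu):=2\,\mathrm{DTC}(\nu)-\mathsf H(\nu)=\mathsf H(\nu)-2\sum_i\big(\mathsf H(\nu)-\mathsf H(\nu_{-i})\big).$$
Among finite mixtures $\mathrm{Law}(\xi)=\sum_tp_t\rho_t$ with all $p_t>0$, choose one minimizing $\sum_tp_t\Phi(\rho_t)$. A minimizer exists because $\Phi$ is continuous, so the convex hull of its graph is compact. Let $T$ be the mixture index. Comparison with the trivial mixture gives
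$$I(\xi;T)+2\sum_tp_t\,\mathrm{DTC}(\rho_t)\le2\,\mathrm{DTC}(\xi),$$
which proves the information bound.

Fix a component $\rho$ and a distribution $\nu\ll\rho$. For small $\eta>0$, write $\rho=\eta\nu+(1-\eta)\rho'$ with $\rho'$ a distribution. Minimality gives
$$\Phi(\rho)-\eta\Phi(\nu)-(1-\eta)\Phi(\rho')\le0.$$
Since $\rho'\ll\rho$ and $\rho'-\rho=O(\eta)$,
$$\mathsf H(\rho)-\eta\mathsf H(\nu)-(1-\eta)\mathsf H(\rho')=\eta\,\mathrm{KL}(\nu\|\rho)+(1-\eta)\mathrm{KL}(\rho'\|\rho)=\eta\,\mathrm{KL}(\nu\|\rho)+O(\eta^2).$$
The same expansion holds for each marginal. Dividing by $\eta$, letting $\eta\to0$ and using the chain rule, we obtain
$$\mathrm{KL}(\nu\|\rho)\le2\sum_i\mathbb E_\nu\,\mathrm{KL}\big(\nu(\cdot\mid\xi_{-i})\,\big\|\,\rho(\cdot\mid\xi_{-i})\big).\tag{1}$$

Let $f$ be $1$-Lipschitz with $\mathbb E_\rho f=0$, and put $\psi(s)=\log\mathbb E_\rho e^{sf}$. Apply (1) to $\nu\propto e^{sf}\rho$ with $s>0$. Given $\xi_{-i}$, the values of $f$ lie in an interval of length $1$, so its variance under any tilt is at most $1/4$. Each conditional relative entropy is therefore at most $\int_0^s(u/4)\,du=s^2/8$.

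The left side of (1) equals $s\psi'(s)-\psi(s)$. Hence $(\psi(s)/s)'\le N/4$, and so $\psi(s)\le Ns^2/4$. For arbitrary $\nu$, the Gibbs variational inequality now gives
$$\mathbb E_\nu f\le \mathrm{KL}(\nu\|\rho)/s+Ns/4.$$
Optimize over $s$ and apply Kantorovich duality. □

*Proof of Lemma 3.1.* Let $\xi_1,\dots,\xi_N$ be the pieces of $X$, where $N=m/\ell$, and let $C=\mathrm{TC}_\ell(R)$. Start from $J=[N]$. While some $i\in J$ has $I(\xi_i;\xi_{J\setminus\{i\}})>C/(rN)$, remove it from $J$.

A removal lowers $\mathrm{TC}(\xi_J)$ by exactly this mutual information, so at most $rN$ indices are removed. At the end,
$$\mathrm{DTC}(\xi_J)\le\sum_{i\in J}I(\xi_i;\xi_{J\setminus\{i\}})\le C/r.$$
Take $T$ from Lemma A.1 for $\xi_J$, conditionally independent of $X$ given $\xi_J$. Then $I(X;T)\le2C/r$.

To couple $\nu$ with $\mu_t$, couple their $J$-marginals optimally and extend the coupling. The pieces in $J$ cost at most $\ell\sqrt{N\,\mathrm{KL}(\nu\|\mu_t)}$ entries, by Lemma A.1 and data processing. The other pieces cost at most $rm$. □

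### A.2 Proof of Lemma 3.2

Let $s=\varepsilon/2$, and discard values of $T$ that have probability zero. Let $\mathcal F$ be the convex set of families $f=(f_t)$ of $s$-Lipschitz functions on $\Sigma^m$. Define
$$M_f(t\mid x)=\frac{e^{f_t(x)}}{\sum_{t'}e^{f_{t'}(x)}},\qquad \Lambda(f)=\mathbb E\log M_f(T\mid X).$$

The function $\Lambda$ attains its maximum on $\mathcal F$. To see this, fix $x_0$ and subtract a common constant so that $\max_tf_t(x_0)=0$. Then $\Lambda(f)\le\Pr[T=t]\,(f_t(x_0)+2sm)$ for every $t$, so the normalized superlevel sets are compact.

Let $f$ be a maximizer, let $M=M_f$, and let $Z\sim M(X)$. This mechanism is $\varepsilon$-DP. The derivative of $\Lambda$ at $f$ toward any $g\in\mathcal F$ is nonpositive, which means
$$\mathbb E\,g_T(X)-\mathbb E\,g_Z(X)\le\mathbb E f_T(X)-\mathbb E f_Z(X).\tag{2}$$
Taking $g_t=f_t+c_t$ with arbitrary constants $c_t$ shows that $Z$ and $T$ have the same law.

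The normalizing sums cancel on the right side of (2), so it equals
$$\mathbb E\log M(T\mid X)-\mathbb E\log M(Z\mid X)\le-H(T\mid X)+H(Z\mid X)\le-H(T\mid X)+H(T)=I(X;T).$$
Finally, let $g_t$ be $s$ times an optimal Kantorovich potential for the two conditional laws given $t$. The left side of (2) is then $s$ times the sum in the lemma. □

### A.3 Proof of Theorem 3.3

Apply Lemma 3.2 to the variable $T$ of Lemma 3.1. Using the optimal couplings, draw $X'$ from $(X,Z)$ with fresh randomness so that
$$\mathrm{Law}(X'\mid Z=t)=\mu_t,\qquad \mathbb E\,\mathrm{d_{Ham}}(X,X')\le\frac{4\,\mathrm{TC}_\ell(R)}{r\varepsilon}.$$
Data processing gives $I(X';U\mid Z)\le I(X;U\mid Z)$. By Lemma 3.1 and Jensen's inequality,
$$\mathbb E\,W\big(\mathrm{Law}(X'\mid Z,U),\mathrm{Law}(X'\mid Z)\big)\le rm+\sqrt{\ell m\,I(X;U\mid Z)}.$$
Replacing $X'$ by $X$ in both arguments adds at most $2\,\mathbb E\,\mathrm{d_{Ham}}(X,X')$. □

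## B Proofs for Section 4 (Upper Bounds for DP Generation)

### B.1 From One Block to Many

**Lemma B.1.** *Let $\gamma$ be the law of $(X,Z)$ in Theorem 3.3. Let $(\xi_b,z_b)_{b\le B}$ have any joint law $\Gamma$ such that $\frac1B\sum_b\mathrm{Law}(\xi_b,z_b)=\gamma$. Then*
$$\frac1{Bm}\mathbb E\,W\Big(\mathrm{Law}(\xi\mid z),\bigotimes_b\gamma(\cdot\mid z_b)\Big)\le r+\frac{8\,\mathrm{TC}_\ell(R)}{r\varepsilon m}+\sqrt{\frac{\ell\,\mathrm{KL}(\Gamma\|\gamma^{\otimes B})}{Bm}}.$$

*Proof.* Given $z$, couple the blocks one at a time. The expected cost is at most
$$\sum_b\mathbb E\,W\big(\mathrm{Law}(\xi_b\mid\xi_{<b},z),\gamma(\cdot\mid z_b)\big).$$
Let $\beta$ be independent and uniform on $[B]$, and put $U=(\beta,\xi_{<\beta},z)$. Then $(\xi_\beta,z_\beta)\sim\gamma$, and the chain rule gives
$$I(\xi_\beta;U\mid z_\beta)=\frac1B\,\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(\xi\mid z)\,\Big\|\,\bigotimes_b\gamma(\cdot\mid z_b)\Big)\le\frac{\mathrm{KL}(\Gamma\|\gamma^{\otimes B})}B.$$
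Apply Theorem 3.3 to $(\xi_\beta,z_\beta,U)$. □

### B.2 Proof of Theorem 4.1

#### B.2.1 Privacy Analysis

The block counts have $\ell_1$-sensitivity $2$, so $R$ is $(\varepsilon/2)$-DP. One changed entry affects at most one position of one block. Given $R$, the labels are therefore DP with parameter $\sum_j\varepsilon_j\le\varepsilon/2$. Lines 5–6 are post-processing.

#### B.2.2 Utility Analysis

**An idealized text.** Change as few of $x_1,\dots,x_B$ as possible, by a fixed rule, so that their empirical distribution is exactly $R$. Call the result $\tilde X$. The vector $B\cdot R$ differs from the true counts by at most twice the $\ell_1$-norm of the noise. Hence the expected fraction $\omega$ of changed blocks satisfies
$$\omega\le\frac{4a^m}{\varepsilon B}.$$
From now on, $Z$ and $\tilde Y$ denote the results of lines 4–5 applied to $\tilde X$, with the same $R$. We couple this run with the real one so that $\tilde Y_b=Y_b$ on unchanged blocks. Put
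$$\zeta:=\mathsf h(\omega)+\omega\log a+\frac{a^m\log(B+1)}B.$$
Since $a^m\le n^{1/4}$ and $m\le\log n$, there is $n_0(\varepsilon)$ beyond which $2\zeta\le n^{-1/2}$, $3\omega+m/n\le n^{-1/2}$, and $Bm\ge n/2$.

**Entropy estimates.** Let $\beta$ be independent and uniform on $[B]$. Given $R$, the block $\tilde X_\beta$ has law $R$. It equals $x_\beta$ except with probability $\omega$, and stationarity determines the law of $x_\beta$.

Conditioning reduces entropy, so Fano's inequality shows that the marginal of $R_i$ on any $k$ consecutive positions has expected entropy at most
$$k\big(h_i+\Delta_i(k)+\zeta\big).\tag{3}$$
The variable $R$ takes at most $(B+1)^{a^m}$ values. Applying Fano's inequality to each block and using concavity of $\mathsf h$, we also get
$$B\,\mathbb E\,\mathsf H(R_i)\ge H(\pi_i\tilde X\mid R)\ge Bm(h_i-\zeta).\tag{4}$$
Both estimates hold for every $i\le a$. Used at level $j$, they give $\mathbb E\,\mathrm{TC}_\ell(R_j)\le m(\Delta_j(\ell)+2\zeta)$. By Markov's inequality,
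$$\Pr[\ell_j>\ell]\le\frac{4j^4}\varepsilon\big(\Delta_j(\ell)+2\zeta\big).\tag{5}$$

Define $K:=\mathrm{KL}\big(\mathrm{Law}(\pi_i\tilde X\mid R,V)\,\|\,R_i^{\otimes B}\big)$, a function of $(R,V)$. The blocks of $\pi_i\tilde X$ have empirical distribution $R_i$, so
$$\mathbb EK=B\,\mathbb E\,\mathsf H(R_i)-H(\pi_i\tilde X\mid R,V).$$
Conditioning on $V$ lowers the last entropy by at most $I(\tilde X,R;V)\le I(S;V)$. Thus (3) and (4) give
$$\mathbb EK\le Bm\big(\Delta_i(m)+2\zeta\big)+I(S;V).\tag{6}$$

**Comparing the text and the output.** Condition on $(R,V)$ throughout this step. Let $\gamma$ be the joint law of one block drawn from $R$ and all its $a$ labels. Let $\gamma_Z$ be the marginal of the labels. Let $\gamma_j$ be the law of the block's image under $\pi_j$ together with its $j$th label.

Averaged over $b$, the law of $(\tilde X_b,Z_b)$ is $\gamma$. The same holds for $(\tilde Y_b,Z_b)$, because line 5 samples from $\gamma(\cdot\mid Z_b)$. Hence both $(\pi_j\tilde X,Z^j)$ and $(\pi_j\tilde Y,Z^j)$ satisfy the hypothesis of Lemma B.1 for $\gamma_j$. We claim that each is within
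$$K+Bm\varepsilon/i\tag{7}$$
of $\gamma_j^{\otimes B}$ in relative entropy.

For the text, this follows from data processing, as $j\le i$. For the output, data processing bounds the relative entropy by $\mathrm{KL}(\mathrm{Law}(Z)\,\|\,\gamma_Z^{\otimes B})$. Split $Z$ into $Z^{\le i}$ and $Z^{>i}$ and use the chain rule.

- The labels $Z^{\le i}$ are generated from $\pi_i\tilde X$, so they contribute at most $K$.
- Given $Z^{\le i}$, the actual law and the reference law of $Z^{>i}$ are both mixtures of its laws on fixed input texts. By group privacy, any two of those have likelihood ratio at most $\exp(Bm\sum_{k>i}\varepsilon_k)\le\exp(Bm\varepsilon/i)$. So these labels contribute at most $Bm\varepsilon/i$.

This proves the claim.

Lemma B.1 now compares $\pi_j\tilde X$ and $\pi_j\tilde Y$, given $Z^j$, with the same product measure. By the choice of $\ell_j$, the first two terms in its bound sum to at most $9/j$. On the event $\ell_j\le\ell$, the triangle inequality and convexity of $W$ give
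$$\frac1{Bm}W\big(\mathrm{Law}(\pi_j\tilde X\mid R,V),\mathrm{Law}(\pi_j\tilde Y\mid R,V)\big)\le\frac{18}j+2\sqrt{\ell\Big(\frac K{Bm}+\frac\varepsilon i\Big)}.\tag{8}$$

#### B.2.3 Putting Things Together

Average over $(R,V)$. When $\ell_j\le\ell$, use (8), Jensen's inequality and (6). Otherwise, bound the left side of (8) by $1$ and use (5). Convexity of $W$ then removes the conditioning on $R$.

Let $p=\Pr[X_1\notin\mathcal U_j]$. Passing from $S$ to $\pi_j\tilde X$ changes an expected fraction at most $p+\omega$ of the first $Bm$ entries. Passing from $\pi_j\tilde Y$ to $\tilde Y$ changes at most $p+\omega$, since $\tilde Y$ and $\tilde X$ have the same average block law. Passing from $\tilde Y$ to $Y$ costs $\omega$, and padding costs $m/n$. These terms total at most $2p+n^{-1/2}$, which completes the bound. □

### B.3 Proof of Corollary 4.2

For (a), fix $j$, $\ell$ and $i\ge j$. Theorem 4.1 bounds the limit superior of the error by
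$$2\Pr[X_1\notin\mathcal U_j]+\frac{18}j+\frac{4j^4\Delta_j(\ell)}\varepsilon+2\sqrt{\frac{\ell\varepsilon}i}.$$
Let $i\to\infty$, then $\ell\to\infty$, then $j\to\infty$.

For (b), take $i=a$, $\ell\asymp m^{\alpha/2}$ and $j\asymp\ell^{\alpha/5}$. For large $n$ we have $\sigma\le j\le m\le a$, so $\Delta_i=\Delta_j=\Delta_\sigma$. The bound becomes $O(m^{-\alpha^2/10}+m^{-\alpha/4})$, and $m\asymp\log n/\log\log n$. □

### B.4 Proof of Theorem 4.3

Fix the set $J$ of positions of one passage. Given $R$, the passage $Y_J$ is an $(\varepsilon/2)$-DP function of at most $\lambda+2m$ entries of $S$. Let $Q_{R,J}$ be its law when lines 4–6 are run on a fixed dummy text. Group privacy gives
$$\Pr[Y_J=y\mid S,R]\le e^{\varepsilon\lambda/2+\varepsilon m}\,Q_{R,J}(y).$$
The set $F_{R,J}=\{y:Q_{R,J}(y)>e^{-\varepsilon\lambda}\}$ has at most $e^{\varepsilon\lambda}$ elements. Since $S$ has at most $n$ subwords of length $\lambda$,
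$$\Pr[Y_J\text{ occurs in }S,\ Y_J\notin F_{R,J}]\le n\,e^{\varepsilon m-\varepsilon\lambda/2}\to0.$$
It remains to show that the expected fraction $\phi$ of passages with $Y_J\in F_{R,J}$ tends to $0$. We use a covering argument in the style of Ornstein and Weiss [1990].

By Corollary 4.2(a), we can couple $(Y,R)$ with a text $X^*$ distributed as $S$ so that $\mathbb E\,\mathrm{d_{Ham}}(X^*,Y)=o(n)$. Let $\sigma$ be the alphabet size. Fix $\eta\in(0,1/2)$ with $g(\eta):=\mathsf h(\eta)+\eta\log\sigma<h-\varepsilon$. The Shannon–McMillan theorem [Shields, 1996] supplies a set $G$ of at most $e^{(h+\eta)\lambda}$ words of length $\lambda$ whose probability tends to $1$.

Assign each passage $X^*_J$ to the first class that applies.

1. It is within distance $\eta\lambda$ of $F_{R,J}$. There are at most $e^{(\varepsilon+g(\eta))\lambda}$ such words.
2. It lies in $G$.
3. It is any other word.

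The expected fraction in class 1 is some $\phi_1\ge\phi-o(1)$, by Markov's inequality. The expected fraction in class 3 is $o(1)$. Describing $R$, the classes and the leftover entries takes $o(n)$ nats. Therefore
$$h\le\frac{H(X^*)}n\le\phi_1\big(\varepsilon+g(\eta)\big)+(1-\phi_1)(h+\eta)+o(1).$$
This gives $\limsup\phi\le\eta/(h-\varepsilon-g(\eta))$. Let $\eta\to0$. □

## C Proofs for Section 5 (Lower Bounds)

### C.1 Hard Instance Construction

Place a level-$k$ word with uniform tag on $\mathbb Z$ so that the origin is uniform within it. Because of the random shift, the level-$(k-1)$ subword covering the origin also has a uniform tag and a uniform placement. These laws are therefore consistent as $k$ varies.

Kolmogorov's extension theorem gives nested words that almost surely cover $\mathbb Z$. Moving the origin by one position changes the level-$k$ placement by $1/L_k$ in total variation, so the limit $P_c$ is stationary.

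We draw all entries of all codes independently and uniformly. Let $\mathcal G_k$ consist of the codes other than $c^k$, the placements, the tags of levels above $k$, the shifts in words of level at most $k+1$, and the first $w-1$ entries of each level-$0$ word. Then $c^k$ is independent of $\mathcal G_k$, and together they determine the text.

### C.2 Properties of the Hard Instance

Let $\rho_k=2^{-k-3}$, so that $q_k^{\rho_k}=16$. Note also that $q_{k+1}=q_k^2$ and $2^{N_k}\ge q_k^4$.

Call $c^k$ *separated* if, for all $v\ne v'$, the map $i\mapsto c^k(v,i)-c^k(v',i)$ takes no value more than $\rho_kN_k$ times. A union bound shows that separation fails with probability at most
$$q_k^5\,2^{N_k}\,16^{-N_k}\le q_k^{-7}.$$
Thus all codes are separated with positive probability.

Suppose that $c^0,\dots,c^{k-1}$ are separated. By induction, level-$k$ words with different tags differ in at least
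$$\prod_{i<k}(1-\rho_i)N_i\ge\frac{3L_k}{4w}\tag{9}$$
positions. All level-$k$ estimates below are conditional on such lower codes.

Consider a length $n_k$ with $(N_k-1)L_k<n_k\le N_kL_k$, and let $m_k=\lceil N_k/3\rceil$. A word of $L(P_c)$ of length $n_k$ meets at most two level-$(k+1)$ words. It therefore contains $m_k$ consecutive complete level-$k$ subwords of one of them.

An *alignment* specifies the starting position of these $m_k$ slots, the index of the first slot, and the tag $v$ and shift $u$ of the enclosing word. There are at most $N_k^2L_kq_k^3$ alignments.

For $y\in\mathcal U^{n_k}$, the slot with index $i$ *matches* if the segment of $y$ there is at distance less than $3L_k/(8w)$ from some level-$k$ word with tag $c^k(v,i)+u$. By (9), at most one value of $c^k(v,i)$ produces a match.

**Lemma C.1.** *(i) If every alignment has at least $\eta m_k$ unmatched slots, then $\operatorname{dist}(y,L(P_c))\ge\eta n_k/(8w)$.*

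*(ii) Let $\mathcal B_k$ be the event that some alignment has fewer than $m_k/2$ unmatched slots. If $L_k\le2^{N_k}$, then for each fixed $y$ the probability of $\mathcal B_k$ over $c^k$ is at most $e^{-N_k}$.*

*Proof.* For (i), take the alignment of any valid word. Its distance from $y$ is at least $\eta m_k\cdot3L_k/(8w)\ge\eta n_k/(8w)$.

For (ii), the slots of an alignment use distinct entries of $c^k$. At least half of them match with probability at most $2^{m_k}q_k^{-m_k/2}\le2^{-5N_k}$. The number of alignments is at most $2^{2N_k}$, and a union bound finishes the proof. □

### C.3 Proof of Theorem 5.2

In each part, we show that the probability that all codes are separated and the stated distance bound fails for $L(P_c)$ at $n=n_k$ tends to $0$.

This suffices. Fatou's lemma gives a separated family $c$ for which the failure probability has limit inferior $0$. Almost every ergodic component of $P_c$ has its language inside $L(P_c)$. A second application of Fatou's lemma selects a component with the required property.

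**Part (a).** Take $w=1$. Given $L_k$, choose $n_k$ so that $N_k:=\lceil n_k/L_k\rceil\ge\max\{2^{k+7},L_k\}$ and
$$\alpha_k:=4q_kL_k(\varepsilon_{n_k}+\delta_{n_k})\log q_k\le\frac1{k+1}.$$
Condition on $\mathcal G_k$. At most $2N_k$ entries of $c^k$ affect $S$, and each affects at most $2L_k$ positions.

Fix all entries but one. The $q_k$ possible output laws are pairwise within $d:=2L_k(\varepsilon_{n_k}+\delta_{n_k})$ in total variation. They therefore share a common part of mass at least $1-q_kd$. The output carries at most $q_kd\log q_k$ nats about this entry.

For independent entries, $I(c^k;Y)$ is at most the sum of the informations about each entry given all the others. Hence $I(c^k;Y)\le\alpha_kN_k$. By Lemma C.1(ii), the event $\mathcal B_k$ would have probability at most $e^{-N_k}$ if $Y$ and $c^k$ were independent. Data processing for relative entropy then gives
$$\Pr[\mathcal B_k]\le\frac{I(c^k;Y)+\log2}{N_k}\to0.$$
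Apply Lemma C.1(i) with $\eta=1/2$.

**Part (b).** Take $w=1$, and put $\eta_k=1/(1+e^{2\varepsilon L_k})$. Condition on $\mathcal G_k$ and $Y$. Given also all other entries of $c^k$, group privacy shows that the posterior probabilities of any two values of one entry are within a factor $e^{2\varepsilon L_k}$. So no value has probability above $1-\eta_k$.

In each alignment, the number of unmatched slots therefore stochastically dominates $\mathrm{Bin}(m_k,\eta_k)$. By the Chernoff bound, some alignment has fewer than $\eta_km_k/2$ unmatched slots with probability at most
$$N_k^2L_kq_k^3\,e^{-\eta_km_k/8}.$$
Set $n_k=N_kL_k$. Choose $N_k\ge2^{k+7}$ so large that this probability is at most $1/(k+1)$ and $\varphi(n_k)<\eta_k/16$. Apply Lemma C.1(i) with $\eta=\eta_k/2$.

**Part (c).** We first simulate the protocol from an erased text, by a mixture argument of the kind used by Vadhan and Wang [2021]. We may assume $\varepsilon>0$. Write
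$$g_t(\tau,x)=e^{-\varepsilon}g_t(\tau,u_1)+\theta_\varepsilon\,g'_t(\tau,x).$$
Local privacy makes $g'_t$ nonnegative. Like $g_t$, it equals $1$ on the empty transcript, is unchanged by other speakers' messages, and sums over party $t$'s next message to its previous value. Hence it describes a strategy for party $t$.

The law of the transcript is linear in each party's strategy. We may therefore let each entry *survive* independently with probability $\theta_\varepsilon$. Surviving parties follow $g'_t$, and the others act as if they held $u_1$. The output then depends on the text only through the surviving entries. Extend the survival pattern independently to all of $\mathbb Z$.

Take $N_k=2^{k+7}$ and $n_k=L_{k+1}$, and choose $w$ with $\theta_\varepsilon^w\le2^{-16}$. Then $L_k\le2^{N_k}$ for large $k$.

Call a level-$0$ word *exposed* if all its entries survive. Call a level-$(k+1)$ word exposed if at least two of its level-$k$ subwords are exposed. The exposure probabilities satisfy $p_{k+1}\le(N_kp_k)^2$, so induction gives $p_k\le2^{-2k-16}$.

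Fix the survival pattern. We claim that the surviving entries of an unexposed word have a law that does not depend on its tag. For a word of level $k+1$, the law also does not depend on $c^k$.

At level $0$, this holds because any $w-1$ entries are independent and uniform. At level $k+1$, the subwords are independent given the shift. By induction, the unexposed ones have laws that do not depend on their tags. At most one subword is exposed, and its tag $c^k(v,i)+u$ is uniform whatever $v$ and $c^k$ are. This proves the claim.

The text meets at most two level-$(k+1)$ words. Condition on the other codes, the placements, the tags of levels above $k$, and the survival pattern. If neither word is exposed, the claim shows that $Y$ is independent of $c^k$. Lemma C.1(ii) gives
$$\Pr[\mathcal B_k]\le2p_{k+1}+e^{-N_k}\to0.$$
Lemma C.1(i) completes the proof with $\kappa_\varepsilon=1/(16w)$. □

## D Limitations and Future Work

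The protected unit is one entry, or any fixed number of entries after rescaling $\varepsilon$. Information spread over a long stretch of text can pass through the labels. No novelty is claimed when the entropy rate is at most $\varepsilon$.

We do not analyze the cost of computing the mechanisms $M_j$. We also do not claim that the rate in Corollary 4.2(b) is optimal. Determining the optimal rate under a given decay of $\Delta_\sigma(k)$ remains open.
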